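# Does Adaptive Weighting Control the Variance That One-Step Flow Matching Generates?

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanFlow's adaptive weighting reduces the influence of targets with large residuals. Recent work identifies exactly which radial weights never increase the total variance of the conditional target law. We show that this guarantee does not extend to generated samples, even up to a constant factor. For every nonconstant weight in that class, there are high-dimensional data laws whose population flow generates arbitrarily many times the total variance of the data. If the weight tends to zero at infinity, we construct data in which a vanishing fraction of contamination makes the flow generate outliers with probability arbitrarily close to one. For inverse-residual weighting with exponent $0<p\le1$, the variance in these examples grows by a factor of order at least $d^{\min(2p,1)/50}$ in dimension $d$. The results hold for every choice of stationary predictions and include convex regression.

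## 1 Introduction

Flow matching learns a velocity field by regression and generates samples by integrating it (Lipman et al., 2023; Liu et al., 2023; Albergo et al., 2025). MeanFlow and improved MeanFlow (iMF) learn the result of this integration in one network call (Geng et al., 2025; 2026). Both multiply the squared residual $s$ by a detached weight $\eta(s)=(s+\varepsilon)^{-p}$.

Anonymous (2027) studies the conditional law that such a weight selects. Their Theorem 7 shows that the selected law never has more total variance than the original, at any stationary prediction, exactly when

$$\eta(s)\text{ is nonincreasing},\qquad s\eta(s)\text{ is nondecreasing}.\tag{1}$$

They point out that this is a statement about regression targets and does not describe the generated law.

It is natural to expect some version of it to survive integration. The inequality holds at every state that a trajectory visits, and distant targets always receive the smallest weights. We show that no dimension-free version survives. Our contributions are:

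- **A characterization for generation.** Among positive continuous weights satisfying (1), only constants admit a dimension-free bound on the ratio of generated variance to data variance (Theorem 1).
- **Outlier generation under robust losses.** For each such weight that tends to zero, we construct high-dimensional data with a vanishing fraction of Gaussian outliers. With any prescribed probability below one, the flow generates almost exactly what it would if trained on the outliers alone (Theorem 2).
- **Polynomial lower bounds.** For inverse-residual weighting with $0<p\le 1$, these examples inflate the variance by a power of the dimension. Their Wasserstein error from the clean data also exceeds that of unweighted training by a power of the dimension (Corollary 3).

All statements concern population flows on constructed data laws, with no fitting or discretization error.

## 2 Related Work

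**Weighting and regression targets.** Bregman losses preserve the conditional mean that flow matching needs (Holderrieth et al., 2025). The pseudo-Huber loss used in consistency training (Song & Dhariwal, 2024) can change the marginals (Kim et al., 2025). Anonymous (2027) proves the characterization (1) and finds changes in generated proportions numerically. Rare groups lose mass in their synthetic examples and gain mass on long-tailed CIFAR-10. We prove that a rare group can gain almost all of the mass, even when it lies far outside the rest of the data.

**Robust losses for contaminated data.** Downweighting large residuals improves generation from corrupted data in experiments (Khrapov et al., 2024; Li & Dong, 2026; Kurucu et al., 2026). The closest theory for the generated law is due to Heilmann & Ochs (2026). They study the Euclidean loss, whose minimizer is a conditional geometric median, under contamination by one point of mass below $1/2$. They prove that it improves on squared loss in $W_1$ when the clean law is a point mass, or when it is bounded and the contaminating point is far enough away. Corollary 3 shows that for general contamination the comparison can reverse by an unbounded factor.

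**Tools.** Symmetry makes radial losses exact on Gaussian data, as Heilmann & Ochs (2026) observe for the median. We use a quantitative form of this fact. Our choice of exponentially many random directions follows Nazarov's (2003) construction of polytopes with large Gaussian perimeter. We control these directions by a standard submatrix argument from compressed sensing.

## 3 Variance of the Generated Law

### 3.1 Stationary predictions and population generators

Let $X_0\sim\mu$ have a finite second moment, and let $X_1\sim\mathcal N(0,I_d)$ be independent of it. Put $X_t=(1-t)X_0+tX_1$ and $Y=X_1-X_0$. Call a continuous weight $\eta:[0,\infty)\to(0,\infty)$ *admissible* if it satisfies (1). A prediction $f$ is *stationary* at $(x,t)$ if

$$\mathbb E\big[\eta(\|f-Y\|^2)(f-Y)\mid X_t=x\big]=0,\tag{2}$$

where Bayes' formula defines the conditional law for every $x$ and $0<t\le1$.

For inverse-residual weighting with $p\le1/2$, strict convexity makes $f$ unique. In general there may be several roots, and we allow all of them. A *trajectory* from $z$ is a locally absolutely continuous path $(x_t)_{0<t\le1}$ with $x_1=z$ whose velocity lies, for almost every $t$, in the convex hull of the stationary predictions.

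A *generator* is a measurable map $G$ that sends $z$ to the limit at $t=0$ of a trajectory from $z$, whenever a convergent one exists. Our lower bounds use only starting points from which trajectories exist and all converge. Write

$$T_{\rm data}=\operatorname{tr}\operatorname{Cov}(X_0),\qquad T_{\rm gen}=\operatorname{tr}\operatorname{Cov}(G(X_1))\in[0,\infty].$$

This definition covers one-call iMF at a population solution. Suppose a smooth average velocity $u(x,r,t)$ has corrected prediction equal to one stationary field $f(x,t)$ for all $r\le t$. Then $\frac{d}{dt}[(t-r)u(x_t,r,t)]=f(x_t,t)$ along trajectories of $f$, so the one-call output $z-u(z,0,1)$ is their endpoint.

### 3.2 Total-variance characterization

A constant weight gives ordinary flow matching, which generates $\mu$ and has $T_{\rm gen}=T_{\rm data}$.

**Theorem 1** (Generated variance under adaptive weighting). *Let $\eta$ be admissible and nonconstant. For every $C<\infty$, there are a dimension $d$ and a data law on $\mathbb R^d$ with $0<T_{\rm data}<\infty$ such that every generator satisfies*

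$$T_{\rm gen}>C\,T_{\rm data}.$$

*Thus an admissible weight bounds $T_{\rm gen}/T_{\rm data}$ uniformly over dimensions and data laws if and only if it is constant.*

In these examples the conditional variance inequality of Anonymous (2027) holds at every state and every stationary prediction.

The proof has two cases. Weights that tend to zero are treated in Section 4. For weights with a positive limit, Appendix A.4 constructs a sequence of binary decisions, each of which slightly favors one outcome. The gains multiply. We then attach a Gaussian component of very large total variance to the most favored sequence of outcomes.

## 4 Outlier Generation Under Vanishing Weights

Normalize $\eta(1)=1$ and define

$$\Psi(R)=\sup_{0<r\le R}r\,\eta(r^2),\qquad g_d=\frac{\Psi(d^{1/25})}{d^{1/25}}.$$

If $\eta(s)\to0$, then $g_d\to0$, because $\Psi(R)\le\Psi(r_0)+R\eta(r_0^2)$ for every $r_0>0$.

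**Theorem 2** (Rare outliers can determine the output). *Let $\eta$ be admissible with $\eta(1)=1$ and $\eta(s)\to0$. For every $\beta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $d$. Set*

$$M=(\gamma/g_d)^{1/4},\qquad \sigma=d^{-21/100},\qquad L=\sigma\sqrt d.$$

*There is a law $\mu=(1-\delta)\mu_{\rm clean}+\delta\mu_{\rm cont}$ on $\mathbb R^d$, where $\mu_{\rm cont}$ mixes a point mass at the origin with $\mathcal N(0,\sigma^2I_d)$, such that:*

1. *$\delta\le2M^{-2}$, the clean law is supported in the ball of radius $2L/M$ about the origin, and $T_{\rm data}\le5L^2/M^2$.*
2. *With probability at least $1-\beta$ over $z\sim\mathcal N(0,I_d)$, every trajectory from $z$ converges to a point $x_0$ with $\|x_0-\sigma z\|\le\sigma$.*
3. *Every generator has $T_{\rm gen}\ge\frac{1-\beta}{6}M^2\,T_{\rm data}$.*

The map $z\mapsto\sigma z$ is the exact generator for the outliers alone. Since $\|\sigma z\|\approx\sigma\sqrt d$, part 2 matches it with relative error about $d^{-1/2}$. Unweighted training generates outliers with probability at most $\delta$. So does the prediction weighting of Anonymous (2027), which has the same population field.

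**Corollary 3** (Inverse-residual weighting). *Fix $0<p\le1$, $\varepsilon>0$ and $\beta\in(0,1)$. Let $\eta(s)\propto(s+\varepsilon)^{-p}$ and $a_p=\min(2p,1)/50$. For some $c>0$ and all large $d$, the law in Theorem 2 has $\delta\le d^{-a_p}/c$, and every generator satisfies*

$$T_{\rm gen}\ge c\,d^{a_p}\,T_{\rm data},\qquad W_1\big(\operatorname{Law}G(X_1),\mu_{\rm clean}\big)\ge c\,d^{a_p}\,W_1(\mu,\mu_{\rm clean}).$$

*The same conclusions hold for the geometric-median flow, with exponent $1/50$.*

We outline the mechanism here. The proofs are in Appendices A.1–A.3.

**The clean data exert a weak pull.** A clean sample is one of many nearly orthogonal patterns, multiplied by a random amplitude. The contributions of different directions largely cancel. Spreading the amplitudes also spreads the pull of each pattern over time, so it is weak at every instant.

**The point mass holds the trajectory.** While the denoised prediction is near the origin, the point mass has a small residual and a large weight. Despite its small probability, it keeps the prediction there until the clean data become incompatible with the noisy state.

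**The outliers release it.** The Gaussian component becomes distinguishable later, when its conditional mean is far from the origin. As the prediction moves toward that mean, the point mass acquires a large residual and loses its weight. The clean data have already been excluded, so the trajectory follows the outliers.

## 5 Conclusion

Among positive continuous radial weights, only constants combine the conditional variance guarantee with a dimension-free bound on generated variance. Admissible weights that vanish at infinity can even make a population flow generate mostly outliers.

Our examples are asymptotic and do not estimate the size of this effect on image data. We have not optimized the exponent in Corollary 3 and prove no matching upper bound. We leave open the worst-case growth with dimension and the behavior in fixed dimension.

## Reproducibility Statement

Appendix A contains the constructions and proofs. No result relies on numerical computation.

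## A Proofs

Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail, so that $\bar\Phi(s)\le\varphi(s)/s$ for $s>0$. Write $\delta_0$ for the point mass at the origin. Admissibility gives

$$\eta(as)\ge\eta(s)/a,\qquad \Psi(aR)\le a\Psi(R)\qquad(a\ge1).\tag{3}$$

### A.1 Coordinates and Gaussian components

Set $\lambda=(1-t)/t$, $y=x/t$, and $D=x-tf$. Thus $D$ is the denoised prediction, and $f-Y=(1+\lambda)(X_0-D)$. The conditional law of $X_0$ is proportional to the *tilt*

$$\nu(d\xi)=e^{\lambda y\cdot\xi-\lambda^2\|\xi\|^2/2}\,\mu(d\xi).$$

Equation (2) becomes

$$\int w(\xi)(\xi-D)\,\nu(d\xi)=0,\qquad w(\xi)=\eta\big((1+\lambda)^2\|\xi-D\|^2\big).\tag{4}$$

It is unchanged if $\mu$ is multiplied by a constant. A trajectory starts at $y(0)=z$, has $y'=dy/d\lambda$ in the convex hull of the roots of (4), and satisfies $x_t=y/(1+\lambda)$. Each bound on roots that we integrate is convex in $D$, so it also applies to $y'$.

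Roots exist because the expected radial loss is coercive by (1). For our laws, which mix a compactly supported part with a Gaussian, the root set has a closed graph and grows at most linearly in $y$. Its convex hull is therefore upper semicontinuous, with nonempty compact convex values and linear growth. Such a differential inclusion has a solution for all $\lambda\ge0$ from every starting point (Aubin & Cellina, 1984, Chapter 2).

Completing the square shows that the tilt of $\mathcal N(0,\sigma^2I_n)$ is $\Lambda\,\mathcal N(m,\rho^2I_n)$, where

$$b=\sqrt{1+\lambda^2\sigma^2},\quad \zeta=\frac yb,\quad m=\frac{\lambda\sigma^2\zeta}{b},\quad \rho=\frac\sigma b,\quad \log\Lambda=\frac{\lambda^2\sigma^2\|\zeta\|^2}{2}-n\log b.$$

**Lemma 4** (Gaussian component). *Let $R=\sigma n^{1/4}$, $L=\sigma\sqrt n$, and $h=\lambda^2R^2$.*

*(a) Along a trajectory, $\|\zeta'\|\le\|y'-m\|$. If the right side is integrable over $\lambda\ge0$, then $x_t\to\sigma\zeta(\infty)$.*

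*(b) If $0\le\sqrt n+H\le\|\zeta\|\le2\sqrt n$, then*

$$\|m\|\le2\min(\lambda R^2,L),\qquad \log\Lambda\ge Hh+\tfrac18h\min(h,\sqrt n).$$

*(c) Let $W\sim\mathcal N(m,\rho^2I_n)$ and let $\omega$ be positive and bounded. For every $D$,*

$$\mathbb E\big[\omega(\|W-D\|^2)(W-D)\big]=\kappa\,(m-D)$$

*with $\kappa\ge\inf\omega$. If $\omega$ is admissible, we may also take $\kappa\ge\omega(\|m-D\|^2+n\rho^2)/150$.*

*Proof.* (a) Differentiation gives $\zeta'=(y'-m)/b$, and $b/(1+\lambda)\to\sigma$.

(b) The bound on $m$ follows from $b\ge\max(1,\lambda\sigma)$. Put $a=\lambda^2\sigma^2=h/\sqrt n$. Using $\|\zeta\|^2\ge n+2H\sqrt n$ and $a-\log(1+a)\ge a^2/(2+2a)$ gives $\log\Lambda\ge Hh+h^2/(4+4a)$, which implies the claim.

(c) If $D=m$, the expectation vanishes and any large $\kappa$ works. Otherwise put $\Delta=\|m-D\|$ and $e=(m-D)/\Delta$. By symmetry the expectation is parallel to $e$.

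Write $\|W-D\|^2=V^2+U$, where $V=(W-D)\cdot e\sim\mathcal N(\Delta,\rho^2)$ and $U\sim\rho^2\chi^2_{n-1}$ are independent. Conditioning on $|V|$ and $U$ gives

$$\kappa\Delta=\mathbb E\big[\omega(V^2+U)\,|V|\tanh(\Delta|V|/\rho^2)\big].$$

The integrand is nonnegative, and the expectation equals $\Delta$ when $\omega\equiv1$. Hence $\kappa\ge\inf\omega$.

The event $\{\rho\le V-\Delta\le2\rho,\ U\le2n\rho^2\}$ has probability at least $1/15$. On it, $V^2+U\le10(\Delta^2+n\rho^2)$. Since $\tanh x\ge x/(1+x)$, also $|V|\tanh(\Delta|V|/\rho^2)\ge(\Delta+\rho)\tanh(\Delta/\rho)\ge\Delta$. Now apply (3). □

**Lemma 5** (Variance from a symmetric event). *Let $z_*$ be a block of coordinates of $z$, and let $E$ be invariant under negating that block. Suppose that on $E$ we have $\|z_*\|\ge r\ge1$ and $\|G(z)_*-\sigma z_*\|\le\sigma$. Then $T_{\rm gen}\ge\mathbb P(X_1\in E)\,\sigma^2(r-1)^2$.*

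*Proof.* Let $\tilde z$ be the reflection of $z\in E$. For any center $c$,

$$\|G(z)-c\|^2+\|G(\tilde z)-c\|^2\ge\tfrac12\|G(z)-G(\tilde z)\|^2\ge2\sigma^2(r-1)^2.$$

Integrate over $E$. □

### A.2 A clean law with a weak pull

In this subsection and the next, $c$ and $C$ denote positive constants depending only on $\beta$ and $\eta$, and $d$ is large. Set

$$S=d^{4/25},\qquad N=\big\lceil\beta Se^{S^2/2}/4\big\rceil.$$

Given unit vectors $v_1,\dots,v_N$ and $\ell>0$, let $\mu_{\rm clean}$ be the law of $rv_I$, where $r$ is uniform on $[\ell,2\ell]$ and $I$ is an independent uniform index. This law is supported on $N$ segments. Let $\nu_{\rm clean}$ be its tilt.

**Lemma 6** (Weak pull). *There are unit vectors $v_i$, a constant $B=B(\beta)$, and a set $E=-E$ of Gaussian measure at least $1-\beta$ with the following properties.*

*(a) Distinct segments are at distance at least $\ell$.*

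*(b) For $z\in E$, we have $\big|\|z\|-\sqrt d\big|\le B$ and $\max_i|z\cdot v_i|\le S$.*

*(c) For $z\in E$, $\|y-z\|\le1/S$, and $\lambda\ge0$, the density of $\nu_{\rm clean}$ along each segment is at most $C/(S\ell)$, and*

$$\sup_{\|e\|=1}\int|\xi\cdot e|\,\nu_{\rm clean}(d\xi)\le C\ell/S^2.$$

*Proof.* **Directions.** Draw the $v_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality gives $\mathbb P(v_i\cdot v_j>1/2)\le e^{-d/8}$ for $i\ne j$. Since $\log N\le S^2=o(d)$, all these inner products are at most $1/2$ with probability tending to one. In that case $\|rv_i-r'v_j\|^2\ge rr'\ge\ell^2$, which proves (a).

A $d\times J$ matrix of independent signs has norm at most $C(\sqrt d+\sqrt J+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $J=\lfloor d/S^2\rfloor$ and $u=\sqrt{2d}$. There are at most $N^J\le e^d$ sets of $J$ indices. We can therefore fix vectors satisfying (a) such that every $J$ of them form a matrix of norm at most $C$.

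For a unit vector $e$, the $J$ largest values of $|v_i\cdot e|$ then have Euclidean norm at most $C$, and the others are at most $C/\sqrt J$. Thus, for all $a_i\ge0$,

$$\sum_ia_i|v_i\cdot e|\le C\Big(\sum_ia_i^2\Big)^{1/2}+\frac{CS}{\sqrt d}\sum_ia_i.\tag{5}$$

**A bound uniform in time.** With $\tau=y\cdot v_i$, the tilted mass of segment $i$ is

$$\frac{e^{\tau^2/2}}{N}\cdot\frac1\ell\int_\ell^{2\ell}e^{-(\lambda r-\tau)^2/2}\,dr\le C\,a(\tau),\qquad a(\tau):=\frac{e^{\tau^2/2}}{N(1+|\tau|)}.\tag{6}$$

Indeed, the average over $r$ is always at most $1$. It is at most $4\sqrt{2\pi}/|\tau|$ if $\lambda\ell\ge|\tau|/4$, and at most $e^{-\tau^2/8}$ otherwise.

**The event.** Let $z$ be standard Gaussian and put $a_i=a(z\cdot v_i)\mathbf 1\{|z\cdot v_i|\le S\}$. Then

$$\mathbb E\sum_ia_i\le\log(1+S),\qquad \mathbb E\sum_ia_i^2\le\frac1N\int_0^S\frac{e^{\tau^2/2}}{(1+\tau)^2}\,d\tau\le\frac{Ce^{S^2/2}}{NS^3}\le\frac C{S^4}.$$

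Define $E$ by the two conditions in (b), together with $\sum a_i\le C\log S$ and $\sum a_i^2\le CS^{-4}$. Each of the four conditions fails with probability at most $\beta/4$ for suitable constants. This follows from concentration of $\|z\|$, the union bound $2N\bar\Phi(S)\le\beta/4$, and Markov's inequality. All four conditions are even in $z$.

For $z\in E$ and $\|y-z\|\le1/S$, we have $a(y\cdot v_i)\le Ca_i$. Since $S/\sqrt d=S^{-17/8}$, equations (5) and (6) give the integral bound in (c). The density is at most $e^{(S+1/S)^2/2}/(N\ell)\le C/(S\ell)$. □

### A.3 Weights that tend to zero

*Proof of Theorem 2.* We choose a large constant $A\ge1$, then a small $\gamma\le1/A$, and finally let $d$ grow. The constants $c,C$ do not depend on $A$ or $\gamma$.

**Construction.** Put $R=\sigma d^{1/4}=d^{1/25}$, $\ell=L/M$, and $\eta_\ell=\eta(\ell^2)$. We have $M\to\infty$. Since $\Psi(R)\ge1$,

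$$S=R^4,\qquad L=R^{29/4},\qquad M^4\le\gamma R,\qquad \gamma^{-1/4}R^7\le\ell\le L.\tag{7}$$

Take $\mu_{\rm clean}$ from Lemma 6 and define

$$\mu\ \propto\ \mu_{\rm clean}+\alpha\,\delta_0+M^{-2}\mathcal N(0,\sigma^2I_d),\qquad \alpha=A\eta_\ell.$$

Here $\alpha\le A\eta(R^2)\le Ag_d=A\gamma M^{-4}\le M^{-2}$. Thus $\delta\le2M^{-2}$ and $T_{\rm data}\le4\ell^2+M^{-2}L^2=5\ell^2$, proving part 1.

Fix $z\in E$ and any trajectory from $z$. By Lemma 4(c), every root satisfies

$$K(m-D)-\alpha w(0)D+F=0,\qquad F=\int w(\xi)(\xi-D)\,\nu_{\rm clean}(d\xi),\tag{8}$$

where $K=M^{-2}\Lambda\kappa$.

**Step 1: bounds when $\|\zeta-z\|\le1$.** Lemma 4(b), with $H=-B-1$, gives $\|m\|\le2\min(\lambda R^2,L)$. For $\sqrt d\ge8(B+2)$, it also gives

$$\log\Lambda\ge\lambda^2R^2-2(B+2)^2.$$

We have $\|D\|\le2L$, since otherwise all three terms of (8) would have negative inner product with $D$. Hence $\|m-D\|^2+d\rho^2\le17M^2\ell^2$. Lemma 4(c) and (3) give $\kappa\ge c\,\eta_\ell M^{-2}(1+\lambda)^{-2}$. Since $R\ge1$,

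$$K\ge c\,\eta_\ell\,M^{-4}\,e^{\lambda^2R^2/2}.\tag{9}$$

**Step 2: the point mass holds the trajectory.** Let $\lambda_1=8S/\ell$. By (7), $\lambda_1\le1$ and $\lambda_1^2R^2\le64\sqrt\gamma/S$. We claim that

$$\|y(\lambda)-z\|<1/S\qquad(0\le\lambda\le\lambda_1).\tag{10}$$

Work up to the first time at which this could fail. On that interval,

$$\|\zeta-z\|\le\frac1S+\frac{\lambda^2\sigma^2}{2}\|y\|\le\frac1S+\lambda_1^2R^2\le\frac{65}S.\tag{11}$$

Step 1 therefore applies, and $\|m\|\le2\lambda_1R^2\le16/R$. For a root $D\ne0$, take the inner product of (8) with $e=D/\|D\|$:

$$\big(K+\alpha w(0)\big)\|D\|\le K\|m\|+F\cdot e.\tag{12}$$

We split $F\cdot e$ according to $\varrho=\|\xi-D\|$. If $\varrho\ge\ell/2$, then $w(\xi)\le4\eta_\ell$ and $(\xi-D)\cdot e\le|\xi\cdot e|$. By Lemma 6(c), these points contribute at most $C\eta_\ell\ell/S^2$.

Points with $\varrho<\ell/2$ lie on at most one segment, by Lemma 6(a). For them,

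$$w(\xi)\varrho\le\varrho\,\eta(\varrho^2)\le\frac{C\eta_\ell\ell^2}{1+\varrho}.$$

For $\varrho\ge1$ this follows from (1). For $\varrho<1$ it follows from $\Psi(1)<\infty$ and $\eta_\ell\ell^2\ge1$. On segment $i$ we have $\varrho\ge|r-D\cdot v_i|$. Integrating against the density bound in Lemma 6(c), these points contribute at most $C\eta_\ell\ell\log\ell/S$.

Equations (7), (9), and (12) now give $\|D\|\le\|m\|+CM^4\ell\log\ell/S=o(\ell)$. Consequently no clean point has $\varrho<\ell/2$, and $F\cdot e\le C\eta_\ell\ell/S^2$. Using (12) again,

$$\|D\|\le\|m\|+\frac{CM^3L}{S^2}\le\frac{16}R+C\gamma^{3/4}\le\frac12$$

for small $\gamma$. Hence $w(0)\ge\eta(1)=1$. A third use of (12) gives

$$\|D\|\le2\lambda R^2+\frac{C\ell}{AS^2},$$

which also holds for $D=0$. Integration yields $\|y-z\|\le(64\sqrt\gamma+C/A)/S$. For large $A$ and small $\gamma$ this is at most $1/(2S)$, proving (10).

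**Step 3: the trajectory follows the outliers.** We claim that $\|\zeta-z\|<1$ for all $\lambda\ge\lambda_1$. Again work up to the first possible failure. Since $\lambda\ell\ge8S$ and $\sigma S/\ell=MS/\sqrt d\to0$,

$$y\cdot v_i=b\,\zeta\cdot v_i\le(1+\lambda\sigma)(S+1)\le\lambda\ell/4.$$

For $r\in[\ell,2\ell]$, it follows that

$$\lambda r\,y\cdot v_i-\lambda^2r^2/2\le-\lambda^2\ell^2/4\le-16S^2.$$

Thus $\nu_{\rm clean}$ has mass at most $e^{-16S^2}$, and $\|F\|\le\Psi(4L)e^{-16S^2}\le CLe^{-16S^2}$.

For a root with $\Delta=\|m-D\|>0$, put $e=(m-D)/\Delta$. Equation (8) gives

$$K\Delta\le\alpha w(0)\,D\cdot e+\|F\|.$$

If $D\cdot e>0$, then $\Delta=m\cdot e-D\cdot e<\|m\|$, so $\|D\|\le2\|m\|\le4\lambda R^2$. For either sign of $D\cdot e$, equation (3) therefore gives

$$\alpha w(0)\,D\cdot e\le\alpha(1+4\lambda R)\Psi(R).\tag{13}$$

Using (9) and $\eta_\ell\ge L^{-2}$, we obtain

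$$\|y'-m\|\le CM^4e^{-\lambda^2R^2/2}\Big[A(1+4\lambda R)\Psi(R)+L^3e^{-16S^2}\Big].$$

The integral of the right side over $[0,\infty)$ is at most $CAM^4g_d+o(1)=CA\gamma+o(1)$. With (11) and Lemma 4(a), this gives $\|\zeta-z\|\le1/2$ for small $\gamma$, proving the claim. The same lemma shows that $x_t$ converges to a point within $\sigma$ of $\sigma z$. This is part 2.

Finally, Lemma 5 gives $T_{\rm gen}\ge(1-\beta)\sigma^2(\sqrt d-B-1)^2=(1-\beta-o(1))L^2$. Together with part 1, this proves part 3. □

*Proof of Corollary 3.* Here $\Psi(R)\le CR^{\max(1-2p,0)}$, so $M^2\ge c\,d^{a_p}$. This gives the bounds on $\delta$ and $T_{\rm gen}$. Testing against the norm shows that the generated law is at $W_1$ distance at least

$$(1-\beta)\sigma(\sqrt d-B-1)-2\ell\ge cL$$

from $\mu_{\rm clean}$. On the other hand, $W_1(\mu,\mu_{\rm clean})\le\delta(L+2\ell)\le6L/M^2$.

For the geometric median, take $\eta(s)=s^{-1/2}$ on $s>0$. Then (1) and (3) hold, and $\Psi\equiv1$. Lemma 4(c) is unchanged because its integrands remain bounded. The rest of the proof uses only $\Psi(1)<\infty$ to control small residuals. A median $D\ne0$ satisfies (8), since the origin is the only atom. At $D=0$, the middle term of (8) is replaced by a subgradient of norm at most $\alpha$. In that case the bounds on $\|D\|$ in Steps 1 and 2 are immediate, and the right side of (13) still bounds that term. □

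### A.4 Weights with a positive limit

*Proof of Theorem 1.* Theorem 2 covers weights that tend to zero. Otherwise normalize $\lim_{s\to\infty}\eta(s)=1$, so that $1\le\eta\le\Gamma:=\eta(0)$ and $\Gamma>1$. Parameters in this subsection are chosen afresh.

**Constants.** Choose $\theta\in(1/\Gamma,1)$, and put $\tau=(1-\theta)/4$ and $B=8\Gamma$. Choose $a\in(0,1/2)$ with

$$\eta(a^{-2})/\eta(a^2)<\theta(1-a).\tag{14}$$

For $q>0$, define $S_0<S$ by $\bar\Phi(S_0)=(1-\tau)q$ and $\bar\Phi(S)=\tau q$. Fix $q<\tau$ so small that

$$S_0>\frac4a,\qquad \frac{2\Gamma}{\tau S}\le\frac a4,\qquad \frac{4\Gamma}a\,\varphi\Big(S_0-\frac4a\Big)\le\frac\tau2.$$

Then fix $A>S$ with $2\Gamma\bar\Phi(A-S)\le\tau/2$. These constants depend only on $\eta$.

**Construction.** Choose an integer $k$, then a small $\epsilon>0$, and then a large $n$. Set $\ell_j=\epsilon^j$, $R=\epsilon^{k+1}$, and $\sigma=Rn^{-1/4}$. Let $U_j$ be uniform on $[\ell_j,2\ell_j]$. On $\mathbb R^k\times\mathbb R^n$, define

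$$\mu\ \propto\ \Big(\bigotimes_{j=1}^k(\delta_0+qU_j)\Big)\otimes\delta_0\ +\ \delta_0\otimes\mathcal N(0,\sigma^2I_n).$$

A subscript $*$ denotes the last $n$ coordinates, and $\zeta,m,\Lambda$ refer to that block. Consider starting points in

$$E=\big\{z:\ z_j\le S_0\text{ for all }j\le k,\quad B+1\le\|z_*\|-\sqrt n\le B+2\big\}.$$

We claim that every trajectory from $E$ satisfies, at all times,

$$y_j<S\ \text{ for all }j\le k,\qquad \|\zeta-z_*\|<1.\tag{15}$$

Work up to the first possible failure of (15).

**Step 1: bounds on roots.** Define

$$O_j=q\int e^{\lambda y_jr-\lambda^2r^2/2}\,U_j(dr),\qquad J_j=\int r\,\varphi(y_j-\lambda r)\,U_j(dr).$$

The product component has tilted mass $\Pi=\prod_j(1+O_j)$. Also,

$$\int\xi_j\,\nu(d\xi)=\frac{qJ_j}{\varphi(y_j)}\prod_{i\ne j}(1+O_i).$$

Since $D_j=\int w\xi_j\,d\nu\big/\int w\,d\nu$ and $1\le w\le\Gamma$,

$$0\le D_j\le\Gamma qJ_j/\varphi(y_j)\le2\Gamma\ell_jO_j.\tag{16}$$

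The quantity $O_j$ increases with $y_j$. Evaluating it at $y_j=S$ gives $O_j\le q/(\lambda\ell_j\varphi(S))\le1/(\tau S\lambda\ell_j)$. Hence

$$\lambda D_j\le a/4.\tag{17}$$

If $\lambda\ell_j\ge S$, we also have $O_j\le q\varphi(\lambda\ell_j-S)/\varphi(S)$. Thus $O_j$ and $\lambda D_j$ tend to zero uniformly as $\lambda\ell_j\to\infty$.

For the last block, apply Lemma 4(c) with $\omega(s)=\eta\big((1+\lambda)^2(s+\sum_{j\le k}D_j^2)\big)$. It gives $K(m-D_*)=K_0D_*$, where $K\ge\Lambda$ and $0<K_0\le\Gamma\Pi$. With Lemma 4(b), for $H=B$, we obtain

$$\|D_*\|\le2\lambda R^2,\qquad \|D_*-m\|\le2\lambda R^2\min\big(1,\ \Gamma\Pi e^{-B\lambda^2R^2}\big).\tag{18}$$

**Step 2: a strict gain at each scale.** Suppose $2/a\le\lambda\ell_j\le A$, so in particular $\lambda\ge1$. As $\epsilon\to0$, the following limits hold uniformly in $n$:

- For $i<j$, we have $\lambda\ell_i\to\infty$, so $O_i\to0$ and $\lambda D_i\to0$.
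- For $i>j$, both $\xi_i$ and $D_i$ lie in $[0,2\ell_i]$, and $\lambda\ell_i\to0$.
- By (18), $\lambda\|D_*\|\le2A^2\epsilon^2\to0$.

Consider a point of the product component whose first $j$ coordinates vanish. These limits and (17) give $(1+\lambda)\|\xi-D\|\le a/2+o(1)\le a$. Such points have weight at least $\eta(a^2)$ and total tilted mass $\prod_{i>j}(1+O_i)$.

Points with $\xi_j\ne0$ have $\lambda\|\xi-D\|\ge2/a-a/4\ge1/a$, so their weight is at most $\eta(a^{-2})$. For small $\epsilon$, equation (14) therefore gives

$$\varphi(y_j)D_j\le\frac{\eta(a^{-2})}{\eta(a^2)}\,qJ_j\prod_{i<j}(1+O_i)\le\theta(1-a)\,qJ_j.\tag{19}$$

**Step 3: no $y_j$ reaches $S$.** By (16), $y_j$ is nondecreasing. To reach $S$ it must cross $[S_0,S]$, and during this crossing

$$\int\varphi(y_j)\,y_j'\,d\lambda=\bar\Phi(S_0)-\bar\Phi(S)=(\theta+2\tau)q.\tag{20}$$

We bound the same integral in three ranges.

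If $\lambda\ell_j\le2/a$, then $J_j\le2\ell_j\varphi(S_0-4/a)$. By (16), this range contributes at most $\tau q/2$.

If $\lambda\ell_j\ge A$, then $J_j\le2\ell_j\varphi(\lambda\ell_j-S)$. This range contributes at most $2\Gamma q\bar\Phi(A-S)\le\tau q/2$.

In the middle range, let $Q(\lambda)=\int\bar\Phi(y_j-\lambda r)\,U_j(dr)\in[0,1]$. By (17), $y_j'\le a\ell_j$, so

$$Q'=\int(r-y_j')\,\varphi(y_j-\lambda r)\,U_j(dr)\ge(1-a)J_j.$$

By (19), this range contributes at most $\theta q\int Q'\,d\lambda\le\theta q$. The total is at most $(\theta+\tau)q$, contradicting (20).

**Step 4: the last block follows the Gaussian.** Let $\lambda_0=\epsilon^{-k-1/2}$. For $\lambda\ge\lambda_0$, every $\lambda\ell_j$ is at least $\epsilon^{-1/2}$, so $\Pi\le2$ when $\epsilon$ is small. By (18),

$$\int\|y_*'-m\|\,d\lambda\le\lambda_0^2R^2+\int_0^\infty4\Gamma\lambda R^2e^{-B\lambda^2R^2}\,d\lambda=\epsilon+\frac14\le\frac12.$$

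Together with Step 3 and Lemma 4(a), this proves (15). The last block of $x_t$ converges to a point within $\sigma$ of $\sigma z_*$. The first $k$ coordinates converge to zero because $z_j\le y_j<S$.

**Step 5: comparing variances.** As $n\to\infty$, the variable $\|z_*\|-\sqrt n$ converges in law to $\mathcal N(0,1/2)$. Hence $\mathbb P(X_1\in E)\ge c_B\big(1-(1-\tau)q\big)^k$ for large $n$, where $c_B>0$ depends only on $B$. With $L=\sigma\sqrt n$, Lemma 5 and the definition of $\mu$ give

$$T_{\rm gen}\ge c_B\big(1-(1-\tau)q\big)^kL^2,\qquad T_{\rm data}\le4k+(1+q)^{-k}L^2.$$

Since $L=Rn^{1/4}\to\infty$, for large $n$ every generator satisfies

$$\frac{T_{\rm gen}}{T_{\rm data}}\ge\frac{c_B}2\Big[(1+q)\big(1-(1-\tau)q\big)\Big]^k.$$

The bracket equals $1+\tau q-(1-\tau)q^2$, which exceeds $1$ because $q<\tau$. Taking $k$ large completes the proof. □
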